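# The split rank of the single arc design set with set-ups and constant capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds of split cuts are needed to obtain the convex hull of the single arc design set with set-ups when all $n$ arcs have capacity $c$ and up to $U$ batches of size $d>c$ are available. The two classical sets that it extends need only one round. For coprime $c$ and $d$ we prove a dichotomy. If $d \bmod c$ divides $c-1$, excluding the case $d=c+2\ge 7$, then the split rank is bounded by a constant depending only on $c$ and $d$. In all other cases it equals $\min\{n/2,\,dU/c\}$ up to such a constant. In particular, the rank can be linear in $n$ already for $c=5$ and $d=7$.

*Keywords:* Mixed integer programming; Split rank; Fixed-charge flows; Lattice width

## 1. Introduction

Let $N=\{1,\dots,n\}$, let $c<d$ and $U$ be positive integers, and write $x(S)=\sum_{j\in S}x_j$. This paper concerns the set

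$$X=\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\mathbb Z \mid x(N)\le dy,\ x_j\le cz_j,\ z_j\le y,\ j\in N,\ 0\le y\le U\}.$$

Its convex hull is denoted by $P$ and its linear relaxation by $L$. Arc $j$ is *open* if $z_j=1$ and *full* if $x_j=c$.

Agra, Doostmohammadi and Louveaux [1] introduced $X$, with arbitrary arc capacities, as a common extension of two classical sets. Fixing $y$ gives the single node fixed-charge set, which for constant capacities is described by flow cover inequalities [13]. Fixing $z=1$ gives the single arc design set, which is described by residual capacity inequalities [12]. Both families consist of split cuts, so one round of split cuts convexifies either set.

For $X$ itself, [1] gives an extended formulation of size $O(nU)$ and a complete description when $n\le2\lfloor d/c\rfloor$. It also gives lifted facets which suggest that the general case is much harder. We ask how far the one-round descriptions can be extended to $X$.

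A *split cut* for a polyhedron $Q$ is an inequality valid for both $Q\cap\{\pi\le\pi_0\}$ and $Q\cap\{\pi\ge\pi_0+1\}$. Here $\pi_0\in\mathbb Z$ and $\pi$ is an *integer form*, that is, an integer combination of the integer variables. Adding all split cuts gives $Q^1$, and repeating gives $Q^k$. The *rank* of an inequality is the least $k$ for which it is valid for $Q^k$. The *split rank* $\operatorname{rk}(X)$ is the least $k$ with $L^k=P$.

Scaling $x$ does not affect ranks, so we assume $\gcd(c,d)=1$. Write $d=mc+r$ with $0\le r<c$.

**Definition 1.1.** The pair $(c,d)$ is *wild* if $r$ does not divide $c-1$, or if $d=c+2$ and $c\ge5$. Otherwise it is *tame*. Pairs with $c=1$ are tame.

**Theorem 1.2.** *For coprime $c<d$ there is a constant $K=K(c,d)$ such that the following holds for all $n$ and $U$, where $\nu=\min\{n/2,\,dU/c\}$.*

*(i) If $(c,d)$ is tame, then $\operatorname{rk}(X)\le K$.*

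*(ii) If $(c,d)$ is wild, then $\nu-2d-1\le\operatorname{rk}(X)\le\nu+K$.*

For example, $(5,6)$ and $(5,9)$ are tame, while $(5,7)$ and $(5,8)$ are wild. The constant $K$ comes from a finiteness argument and is not explicit.

Valid inequalities for a closely related arc set were studied by Atamtürk and Günlük [2]. Linear split rank is known for specially constructed 0–1 polytopes (Cornuéjols and Li [7]), and Dey [10] proved a logarithmic lower bound for mixing inequalities. We know of no published lower bound for $X$ that grows with $n$.

Our lower bound uses an idea of Cook, Kannan and Schrijver [6]: a split that proves an inequality must contain all its tight points. This idea led to characterizations of infinite rank by Dey and Louveaux [11], Basu, Cornuéjols and Margot [5], and Del Pia [9]. Our upper bounds use Del Pia's theorem.

Section 2 collects tools. Section 3 proves the lower bound. Section 4 proves the upper bounds and shows that binarizing $y$ makes the rank logarithmic. Two longer proofs are given in the Appendix.

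## 2. Split cuts and lattice width

For a rational polyhedron $Q$, the closure $Q^1$ is a rational polyhedron defined by finitely many split cuts [6, 3]. Call an affine map *admissible* if each integer variable of the image is an integer form plus an integer constant. The following facts are standard.

**Proposition 2.1.** *(i) An admissible map from $Q$ into $\tilde Q$ maps $Q^k$ into $\tilde Q^k$.*

*(ii) If an inequality has rank at most $k$ on every face obtained by fixing a given set $S$ of binary variables, then its rank is at most $k+|S|$.*

Part (i) holds because splits pull back to splits. Part (ii) is sequential convexification [4], combined with $Q^k\cap F=F^k$ for faces $F$.

A convex set has *width one* if some integer form maps it onto an interval $[\pi_0,\pi_0+1]$ with $\pi_0\in\mathbb Z$. Given a valid inequality, a *tight point* is a mixed integer feasible point satisfying it with equality. A *violating point* is a point of the relaxation that violates it. Projections are onto the integer variables.

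**Definition 2.2.** An *obstruction* is a finite set $T$ of projections of tight points such that $\operatorname{conv}T$ contains the projection of a violating point and does not have width one.

**Theorem 2.3** (Del Pia [9]). *For a rational polyhedron, a rational valid inequality without an obstruction has finite rank.*

In [9], infinite rank yields a face of the projected hull of the tight points that meets the projection of the violating points, and whose relative interior lies in no open split. To get a finite $T$, choose projected tight points that span this face and whose hull contains a violating projection. Up to forms constant on the face, only finitely many forms give these points width one. One further point rules out each of them.

We also use two classical results.

- A lattice polygon without interior lattice points has width one, or is lattice equivalent to $D=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ [14].
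- A lattice 3-polytope whose only lattice points are its vertices has width one (Howe's theorem [15]).

**Lemma 2.4.** *Let $C$ be a sum of convex functions, each depending on one linear form. Let $\Pi$ be a lattice polytope such that $C$ is zero at its vertices and nonnegative at its lattice points. Then $C$ is zero at all these lattice points.*

*Suppose also that $\Pi$ has a lattice point in its relative interior, or that $\dim\Pi\le2$ and $\Pi$ does not have width one. Then $C=0$ on $\Pi$, and every summand is affine on $\Pi$.*

*Proof.* By convexity, $C\le0$ on $\Pi$, and a zero in the relative interior forces $C=0$. If a sum of convex functions is affine, so is each summand.

Only the case $\Pi\cong D$ remains. Each edge then has a lattice midpoint, so every summand is affine on every edge. A linear form takes its whole range over a triangle on a single edge. Hence every summand is affine on $\Pi$. □

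**Lemma 2.5.** *Let $\Gamma$ be a lattice 3-polytope without interior lattice points. If every lattice polygon contained in $\Gamma$ has width one, then $\Gamma$ has width one.*

The proof is in the Appendix.

## 3. The lower bound for wild pairs

For $u=(W,Y)\in\mathbb Z^2$ we write $W(u)$ and $Y(u)$ for the coordinates and set $\delta(u)=cW-dY$. Throughout this section $(c,d)$ is wild.

### 3.1. An inequality and its tight points

**Lemma 3.1.** *There is a basis $e,t$ of $\mathbb Z^2$ with positive entries and $W(e)\ge2$ such that $\varepsilon=\delta(e)$ and $\tau=-\delta(t)$ satisfy $\varepsilon>\tau\ge1$ and $(d,c)=\varepsilon t+\tau e$. Moreover, one of the following holds:*

*(a) $W(t)>W(e)$ and $Y(t)\ge2$;*

*(b) $t=(1,1)$, $\varepsilon=3$, $\tau=2$ and $c\ge5$.*

*Proof.* If $r\nmid c-1$, coprimality gives $c=hr+\varepsilon$ with $2\le\varepsilon<r$, and $r=k\varepsilon+\tau$ with $1\le\tau<\varepsilon$. Take $e=(mh+1,h)$ and $t=(m,1)+ke$. If $d=c+2$ and $c=2h+1\ge5$, take $e=(h,h-1)$ and $t=(1,1)$. The properties follow by substitution. □

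Let $\mu_0=1$ if $\varepsilon\ge2\tau$, and $\mu_0=2$ otherwise. Define

$$J=2W(t)+\mu_0W(e)-2\ge2,\qquad \omega=2\tau-(\mu_0-1)\varepsilon>0.$$

If $\mu_0=2$, then $\tau\ge2$ and $\varepsilon\ge3$. Hence $J+2\le d$ always, and $J+3\le d$ when $\mu_0=2$.

Let $s\ge1$ with $U\ge(s+1)c$, and partition $N$ into $A$ and $B$ with $|A|=sd+J$. Define $\lambda,\mu,b$ by

$$(W,Y)=(z(N)-sd,\ y-sc)=\lambda t+\mu e,\qquad b=z(B).$$

These are unimodular coordinates for $(z(A),z(B),y)$. They satisfy

$$cz(N)-dy=\delta=\mu\varepsilon-\lambda\tau,\qquad W-b=z(A)-sd\le J.$$

**Proposition 3.2.** *Every point of $X$ with $x_j=cz_j$ for all $j\in A$ satisfies*

$$g:=2\,(dy-x(N))-\omega(\lambda-b)\ge0.\tag{1}$$

*Proof.* We may assume $\lambda\ge b+1$. If $\lambda=1$, then $b=0$ and $x(N)=cz(N)$. So $\delta\le0$ and $\mu\le0$. If $\lambda\ge2$, then

$$J\ge W-b\ge\lambda(W(t)-1)+1+\mu W(e)\ge2W(t)-1+\mu W(e),$$

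so $\mu\le\mu_0-1$. In both cases $2\mu\le(\mu_0-1)\lambda$. Therefore $2(dy-x(N))\ge-2\delta\ge\omega\lambda$. □

Consider the following triples $(\lambda,\mu,b)$:

$$(0,0,0),\quad(1,1,1),\quad(1,2,1),\quad(2,\mu_0,2),\quad v,\quad(2,\mu_0-1,0),\tag{2}$$

where $v=(1,\mu_0+1,1)$ in case (a) and $v=(3,2,3)$ in case (b).

All of them satisfy $0\le W-b\le J$. The first five satisfy $\lambda=b$ and $0\le\delta\le cb$. In case (a), these bounds use $W(t)>W(e)$ and $(\mu_0+1)\varepsilon-\tau\le2\varepsilon+\tau\le c$. The last triple has $\delta=-\omega$. All have $0\le Y\le c$: the first five have $dY\le cW\le cd$, and the last has smaller $Y$ than the fourth.

Thus any integer $(z,y)$ giving a triple in (2) extends to a point of $X$ with $g=0$. We fill the open arcs of $A$ and, for the first five triples, spread a flow of $cb-\delta$ over the open arcs of $B$.

For $A'\subseteq A$ and $B'\subseteq B$, define the affine space

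$$E(A',B')=\{x_j=cz_j,\ j\in A;\quad z_j=1,\ j\in A\setminus A';\quad x_j=z_j=0,\ j\in B\setminus B'\}.$$

**Lemma 3.3.** *Let $|A'|\ge J+2$, $|B'|\ge4$, $E=E(A',B')$ and $G=X\cap E\cap\{g=0\}$.*

*(i) An affine function that vanishes on $G$ is a multiple of $g$ on $E$.*

*(ii) An integer form that varies by at most one on $G$ depends, on $E$, on at most one $z_j$ and not on $y$.*

*Proof.* (i) The triples $(1,1,1)$ and $(1,2,1)$ send two different flows through an arbitrary arc of $B'$. So all arcs of $B'$ have the same pair of coefficients. Exchanging an open and a closed arc at $(0,0,0)$ shows that all $z_j$, $j\in A'$, have the same coefficient on $E$. After subtracting a multiple of $g$, the function depends only on $(\lambda,\mu,b)$. It is then zero, because the triples (2) affinely span $\mathbb R^3$.

(ii) Call two arcs an *unequal pair* if both lie in $A'$ or both lie in $B'$, and their coefficients differ. Suppose there are two disjoint unequal pairs. Then some point of $G$ opens exactly one arc of each pair:

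- if both pairs lie in $A'$, use $(0,0,0)$;
- if both lie in $B'$, use $(2,\mu_0,2)$;
- otherwise use $(1,1,1)$, where $W(t)+(\mu_0-1)W(e)-1\ge1$ arcs of $A'$ are closed.

Exchanging within the two pairs independently makes the form vary by at least two, a contradiction.

Since $|A'|,|B'|\ge4$, there is therefore an arc $j$ such that the coefficients are constant on $A'\setminus\{j\}$ and on $B'\setminus\{j\}$. On $E(A'\setminus\{j\},B'\setminus\{j\})$ the form is, up to a constant, an integer form in $(\lambda,\mu,b)$. All triples (2) still occur there.

The first five triples span a polygon with an interior lattice point, namely $(1,\mu_0,1)$ in case (a) and $(1,1,1)$ in case (b). So the form is constant on this polygon and is an integer multiple of $\lambda-b$. The last triple has $\lambda-b=2$, so the multiple is zero. □

### 3.2. One arc per round

**Proposition 3.4.** *If $|A'|\ge J+2+k$ and $|B'|\ge4+k$, then $L^k\cap E(A',B')$ contains a point with $g<0$.*

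*Proof.* We use induction on $k$, with $E$ and $G$ as above. Describe $L^k$ by finitely many inequalities $f\ge0$. These are the constraints of $L$ if $k=0$, and split cuts for $L^{k-1}$ otherwise.

Take a point in the relative interior of $\operatorname{conv}G$. By Lemma 3.3(i), each $f$ is positive at this point or is a multiple of $g$ on $E$. If no $f$ is a positive multiple, a small step in $E$ that decreases $g$ stays in $L^k$, and we are done.

For $k=0$, no constraint is a positive multiple of $g$. Indeed, $g$ involves $x_j$ and $z_j$ for every $j\in B'$, and no constraint of $L$ does.

Let $k\ge1$, and suppose a cut from the split $(\pi,\pi_0)$ is a positive multiple of $g$ on $E$. Then

$$\pi_0<\pi<\pi_0+1\quad\text{on } L^{k-1}\cap E\cap\{g<0\}.\tag{3}$$

This set is nonempty by induction, so by convexity its closure contains $G$. By Lemma 3.3(ii), $\pi$ depends on $E$ on at most one variable $z_j$. By induction again, $L^{k-1}\cap E(A'\setminus\{j\},B'\setminus\{j\})$ contains a point with $g<0$. At that point $\pi$ is an integer, contradicting (3). □

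*Proof of the lower bound in Theorem 1.2.* We may assume $\nu\ge2d$. Take $s=\lfloor\nu/d\rfloor-1$. Then $U\ge(s+1)c$, $|A|\le n/2$ and $|B|\ge sd+d$. Propositions 3.2 and 3.4 with $k=sd-2$ give $\operatorname{rk}(X)\ge sd-1\ge\nu-2d-1$. □

**Example 3.5.** Let $c=5$, $d=8$, $|A|=8s+6$, $|B|=8s+2$ and $U\ge5s+5$. Adding $5z(A)-x(A)$ to $g/2$ gives

$$2\sum_{j\in A}(x_j-3z_j)+\sum_{j\in B}(x_j-2z_j)\le6y+2s.$$

This inequality is valid for all of $X$. The proof of Proposition 3.2 used $x_j=cz_j$ only to exclude $\lambda=1$, $b=0$, $\mu\ge1$, and there $5z(A)-x(A)\ge1$. Its rank is at least $n/2-5$.

## 4. The upper bounds

We map $L$ into one of finitely many polyhedra that do not depend on $n$, and then study their obstructions.

### 4.1. Reduction to master sets

A *master set* has integer variables $y,a,b_i,z_j$ and continuous variables $w,\xi_i,x_j$, where $1\le i\le c$ and $1\le j\le d$. Its constraints are

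$$\sum_{j=1}^d x_j+\sum_{i=1}^c\xi_i-w\le dy+ca,\qquad 0\le x_j\le cz_j\le c,\qquad 0\le\xi_i\le cb_i,\qquad a,w\ge0,\qquad y\in I.$$

The interval $I$ has lower end $1$ or $-\infty$, and upper end in $\{1,\dots,c-1,\infty\}$. So there are at most $2c$ master sets. We regard $b_i$ as the number of open arcs of *class* $i$, and $\xi_i$ as their total flow.

For $l\in\{0,1\}$, obtain $X_l$ from $X$ by deleting the constraints $z_j\le y$ and requiring $y\ge l$. Let $L_l$ be its relaxation.

**Proposition 4.1.** *Suppose that*

$$\sum_{j\in N}(\alpha_jx_j+\beta_jz_j)-\gamma y\le\kappa\tag{4}$$

*has $\beta\le0$ and is valid for $X_l$ but not for $L_l$. Then there are a master set $M$, disjoint sets $A,B\subseteq N$ with $|A|\le dU/c$, and admissible maps from $L_l$ into the relaxation of $M$, with two properties.*

*(i) In every map, $a$ depends only on $(z_j)_{j\in A}$ and $b$ depends only on $(z_j)_{j\in B}$.*

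*(ii) Every point violating (4) is sent outside $\operatorname{conv}M$ by one of the maps.*

*Proof.* Call the left side of (4) the objective, and let $p_j=c\alpha_j+\beta_j$. On $L_l$ we have $\alpha_jx_j+\beta_jz_j\le p_jx_j/c$, so arcs with $p_j\le0$ may be discarded. Order the others by nonincreasing $p_j$. Append as many dummy arcs with zero coefficients as needed. In the maps, dummy arcs have $x_j=z_j=0$.

When $y$ is a multiple of $c$, filling the first $dy/c$ arcs is optimal for the relaxation. By convexity, all violating points therefore satisfy $sc<y<(s+1)c$ for one integer $s$, with $0\le sc<U$. Let $A$ consist of the first $sd$ arcs, keep the next $d$ arcs individually, and let $B\ne\emptyset$ consist of the rest.

*The maps.* For each partition of $B$ into $c$ classes, replace $y$ by $y-sc$ and set

$$a=|A|-z(A),\qquad w=cz(A)-x(A).$$

Let $\xi_i$ and $b_i$ be the sums of $x_j$ and $z_j$ over class $i$. In $I$, keep the lower bound $l-sc$ if it is positive, and keep the upper bound $U-sc$ if it is less than $c$.

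*The master objective.* Let $p_A$ and $\alpha_A$ be the minima of $p_j$ and $\alpha_j$ over $A$. If $A=\emptyset$, set both equal to $p_1$. Replace the terms of $A$ by $\sum_{j\in A}p_j-p_Aa-\alpha_Aw$, which is at least as large.

Let $\phi(v)=\max_{j\in B}(\alpha_jv+\beta_j)$, and let $\alpha'_iv+\beta'_i$ interpolate $\phi$ at $i-1$ and $i$. By convexity, each of these lines is at most $\phi$ at $0,1,\dots,c$, and their maximum is at least $\phi$ on $[0,c]$. Replace the terms of $B$ by $\sum_i(\alpha'_i\xi_i+\beta'_ib_i)$.

Given a violating point, assign each $j\in B$ to a class maximizing $\alpha_i'x_j+\beta_i'z_j$. Its image has master objective above $\kappa$. It remains to show that the master objective is at most $\kappa$ on $M$.

*Validity.* First let $0\le y\le c$ in the shifted variable. A master point can be viewed as a point of an ordinary flow set with capacity $cq+dy$, for $q$ large. This flow set has $q$ leading arcs with coefficients $(\alpha_A,\,p_A-c\alpha_A)$, then the $d$ individual arcs, and then many arcs of each class. All set-up coefficients are nonpositive. The first $q+d$ arcs have the largest profits when full, and these profits are nonnegative.

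Some optimal solution has $q+\lfloor dy/c\rfloor$ full arcs and at most one partially used arc, whose flow is $dy\bmod c$. The full arcs can be taken to be the earliest arcs other than the partial one. Then all leading arcs are open, and no arc of a class is full.

This solution transfers to $X_l$ without loss. A partial leading arc is replaced by an arc attaining $\alpha_A$, and a partial class arc by an arc attaining $\phi$. If $A=\emptyset$, a partial leading arc can be avoided: filling it gains at least $p_1$, and closing the last full arc loses at most $p_1$. Hence the master objective is at most $\kappa$.

If $y\in\{0,c\}\cap I$, the same bound holds on the relaxation of $M$, since filling arcs in order is optimal. That relaxation has a violating point with $0<y<c$. By convexity, it has none with $y\notin[0,c]$. □

### 4.2. Obstructions in a master set

Consider an arbitrary rational valid inequality for a master set:

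$$\sum_{j}(\alpha_jx_j+\beta_jz_j)+\sum_i(\alpha_i'\xi_i+\beta_i'b_i)-p_Aa-\alpha_Aw-\gamma y\le\kappa.\tag{5}$$

The recession directions give $\beta'_i\le0$ and $p_i':=c\alpha_i'+\beta_i'\le p_A$. If $\beta_i'=0$, we delete $b_i$ and the constraint $\xi_i\le cb_i$. This preserves validity and cannot decrease the rank. From now on, only indices with $\beta_i'<0$ count as classes, and $p_B$ is the largest $p_i'$ among them.

**Lemma 4.2.** *At a tight point of (5), at most one open class arc has $p'_i<p_B$. If $p_A>p_B$, then also $a=0$ or $\sum_ib_i\le1$.*

*Proof.* Given two open class arcs, move flow towards the one with the larger flow coefficient until one is empty or full. An empty arc could be closed with a gain, so one is full. Replacing it by a full arc of profit $p_B$ cannot be a gain. If $a\ge1$, closing it and decreasing $a$ by one cannot be a gain either. □

**Proposition 4.3.** *If (5) has an obstruction $T$, then $p_A>p_B$, neither $a$ nor the vector $b$ is constant on $T$, and $(c,d)$ is wild.*

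The proof is in the Appendix. A *section* of the relaxation is obtained by fixing $a$, or the whole vector $b$, at integer values.

**Corollary 4.4.** *Either (5) has finite rank, or $(c,d)$ is wild and the ranks of (5) on all sections have a common finite bound.*

*Proof.* Suppose the rank is infinite. Then there is an obstruction, and Proposition 4.3 applies. So some tight point has $a\ge1$. Since the obstruction does not have width one, some tight point has $\sum_i b_i\ge2$.

Take an integer recession direction along which the left side of (5) does not decrease. Adding it twice to these tight points gives tight points. By Lemma 4.2, its $a$ and $b$ components are zero. Hence $a$ and $b$ are bounded on the violating points, and only finitely many sections contain such points.

An obstruction in a section would be an obstruction for (5) with $a$ or $b$ constant. So the rank on each section is finite. □

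### 4.3. Ranks for $X$ and for its binarization

*Proof of the upper bounds in Theorem 1.2.* Fix a finite rational description of the hull of each master set. Let $K_0$ be the largest of the finite bounds that Corollary 4.4 gives for these inequalities. It depends only on $c$ and $d$.

Pull one of these inequalities back by a map from Proposition 4.1. By Proposition 2.1(i), it has rank at most $K_0$ in the tame case. In the wild case, it has rank at most $K_0$ once we fix the variables $z_j$ of the smaller of $A$ and $B$, ignoring dummy arcs. There are at most $\nu$ such variables. By Propositions 2.1(ii) and 4.1(ii), every inequality (4) has rank at most $K_0$ in the tame case and at most $K_0+\nu$ in the wild case.

Now take a facet of $P$, written as in (4) but with arbitrary $\beta$. If $\beta\le0$, it is valid for $X_0$, and we are done because $L\subseteq L_0$.

If $\beta_j>0$, then $z_j=\min\{y,1\}$ at every tight point. Two such indices would put the facet in a hyperplane $z_i=z_j$. This is impossible, since $P$ is full-dimensional and has points on both sides of that hyperplane. So $j$ is unique.

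On the face $z_j=0$, delete arc $j$. On the face $z_j=1$ we have $y\ge1$, and moving $\beta_j$ to the right side gives an inequality valid for $X_1$. Both inequalities have $\beta\le0$. Proposition 2.1(ii) now gives the result with $K=K_0+1$. □

Binarization is known to strengthen split cuts [8]. For wild pairs, it can reduce the rank from linear to logarithmic.

**Proposition 4.5.** *If $y$ is written in binary with $\lceil\log_2(U+1)\rceil$ new 0–1 variables, then the split rank is at most $1+\lceil\log_2(U+1)\rceil$ for all $c$ and $d$.*

*Proof.* Fixing the new variables fixes $y=u$. The hull of that slice is described by its defining constraints and the flow cover inequalities [13]. These are split cuts for the disjunctions $z(S)\le\lfloor du/c\rfloor$ or $z(S)\ge\lfloor du/c\rfloor+1$. Apply Proposition 2.1(ii). □

## 5. Conclusions and future research

For each fixed pair $(c,d)$, we determined the split rank of the constant capacitated set up to an additive constant. A description by a bounded number of rounds of split cuts exists exactly for the tame pairs. For the wild pairs none exists, although the hull has a compact extended formulation.

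It would be useful to have an explicit bound on $K(c,d)$, and to know whether one constant serves all tame pairs. Our lower bound concerns the exact hull and leaves open how quickly the closures approximate it.

## 6. Appendix

### Proof of Lemma 2.5

By Howe's theorem we may assume that some lattice point of $\Gamma$ is not a vertex. It must lie on an edge, so we may assume that an edge contains $-e,0,e$ with $e$ primitive. Project along $e$ onto $\mathbb Z^2$, writing $v\mapsto\bar v$. Let $V$ be the set of nonzero images of lattice points of $\Gamma$. It lies in a pointed cone. Its elements are primitive, because each triangle $\operatorname{conv}\{-e,e,v\}$ has width one.

We claim that for distinct $\bar v,\bar w\in V$, some integer form equals $1$ at both. We may assume that no lattice point lies strictly between $v$ and $w$. The claim holds for any two primitive vectors whose determinant is $\pm1$ or $\pm2$, so let $|\det(\bar v,\bar w)|\ge3$.

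By the hypotheses, the two tetrahedra $\operatorname{conv}\{0,\pm e,v,w\}$ have no lattice points besides their vertices. They are not unimodular. By Howe's theorem, each has an integer form that takes the values $0$ and $1$ on two vertices each. If one of these forms vanishes at $e$, it proves the claim. Otherwise their sum vanishes at $e$ and takes the values $(1,1)$, $(2,0)$ or $(0,2)$ at $(v,w)$. The last two would give $|\det(\bar v,\bar w)|\le2$. This proves the claim.

The claim says that the determinant of two distinct elements of $V$ divides both coordinates of their difference. Choose coordinates in which the two extreme vectors of $V$ are $(0,1)$ and $(k,1)$, with $k\ge1$. If all second coordinates equal $1$, we are done. Otherwise some $(p,q)\in V$ has $q\ge2$. Both $p$ and $kq-p$ are positive divisors of $q-1$, so $k=1$.

The extreme vectors thus form a basis. In this basis, any other $(p,q)\in V$ has $p\mid q-1$ and $q\mid p-1$, so $p=1$ or $q=1$. Vectors $(p,1)$ and $(1,q)$ with $p,q\ge2$ cannot both occur, since $pq-1>p-1$. Hence one coordinate takes only the values $0$ and $1$ on $V$. □

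### Proof of Proposition 4.3

**Step 1: reduction to three integer variables.** By Lemma 4.2, the $b_i$ with $p_i'<p_B$ take values in $\{0,1\}$ on $T$, as do the $z_j$. So they are constant on $T$, and we fix them.

Each remaining class contributes $p_Bb_i-\alpha_i'(cb_i-\xi_i)$. Moving all their arcs to the class with the smallest $\alpha'_i$ keeps tight points tight and violating points violating. We obtain an obstruction, again called $T$, in three variables $(a,b,y)$. The single remaining class has coefficients $\alpha$ and $\beta<0$, with $c\alpha+\beta=p_B$. If there is no class at all, read $b=0$ throughout.

Let $\Phi(v)$ be the largest contribution of the other continuous variables when they use net capacity at most $v$. It is finite, concave and piecewise linear, with finitely many breakpoints, all in $c\mathbb Z$. Put

$$H(v)=\alpha v-\Phi(v),\qquad\rho=dy+ca,\qquad\sigma=\rho-cb.$$

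The least slack of (5) above $(a,b,y)$ is

$$C=\text{const}+(p_A-c\alpha)a-\beta b+(\gamma-d\alpha)y+\min_{\sigma\le v\le\rho}H(v).\tag{6}$$

If $H$ has a minimizer, it has one $\theta\in c\mathbb Z$. The minimum in (6) then equals $H_1(\rho)+H_2(\sigma)$, where

$$H_1(\rho)=H(\min\{\rho,\theta\})-H(\theta),\qquad H_2(\sigma)=H(\max\{\sigma,\theta\}).$$

Otherwise $H$ is strictly monotone, and the minimum is $H(\rho)$ or $H(\sigma)$. In every case Lemma 2.4 applies to $C$ and $\Gamma=\operatorname{conv}T$.

Since $C$ is negative somewhere in $\Gamma$, this polytope has dimension three and no interior lattice point. In particular, $a$ and $b$ are not constant on $T$. If $H$ were strictly decreasing, all tight points would have $b=0$, so this does not occur. If $H$ is strictly increasing, set $H_1=0$ and $H_2=H$.

**Step 2: $\Delta:=p_A-p_B$ is positive.** If $\Delta=0$, then $C-H_1(\rho)$ depends only on $(b-a,y)$. It is at most $C$, and it equals $C(a+k,b+k,y)$ for large $k$. So it is nonnegative at integer points, zero on $T$, and negative somewhere in $\Gamma$. By Lemma 2.4, the image of $\Gamma$ in the $(b-a,y)$-plane has width one, a contradiction.

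It remains to show that $(c,d)$ is wild.

**Step 3: a polygon of tight points.** At a tight point with $b\ge1$, decreasing $b$ by one cannot decrease $C$. If also $a\ge1$, the same holds for decreasing both. The second move shows that $H$ has a minimizer whenever a tight point with $a,b\ge1$ exists. For every minimizer $\theta\in c\mathbb Z$, the two moves give, at tight points,

$$b\ge1\ \Rightarrow\ \sigma>\theta-c,\qquad\qquad a,b\ge1\ \Rightarrow\ b=1\text{ and }\theta<\rho<\theta+c.\tag{7}$$

By Lemma 2.5, $\Gamma$ contains a lattice polygon $\Pi$ that does not have width one. By Lemma 2.4, $C=0$ on $\Pi$, and $H_1(\rho)$ and $H_2(\sigma)$ are affine there.

We first show that neither $a$ nor $b$ vanishes identically on $\Pi$. A supporting line of $H$ with slope $\zeta$ gives

$$C\ge\text{const}+(p_A-c\alpha+c\zeta)a+(\gamma-d\alpha+d\zeta)y+\min\{-\beta,-\beta-c\zeta\}\,b.$$

If $\Pi\subseteq\{b=0\}$, take the slope of $H$ on $\rho(\Pi)$. The bound is exact on $\Pi$, so it reads $C\ge\min\{-\beta,\Delta\}b$. If $\Pi\subseteq\{a=0\}$, then $H_2$ has slope $\zeta=-\beta/c>0$ on $\sigma(\Pi)$. The bound is again exact on $\Pi$, and it reads $C\ge\Delta a$. Both contradict the existence of a violating point.

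It follows that $\Pi$ has a lattice point $Z$, not a vertex, with $a,b\ge1$. Take an interior lattice point if there is one. If $\Pi\cong D$, take a suitable edge midpoint, since each of $a$ and $b$ vanishes on at most one edge.

By (7), $b(Z)=1$, the minimizer $\theta$ is unique, and $\sigma<\theta<\rho$ at $Z$. So $H_1$ and $H_2$ are constant near $Z$, and hence on $\Pi$. Therefore $\sigma\le\theta\le\rho$ on $\Pi$.

Let $C_0\le C$ be the affine function obtained from (6) by replacing the minimum with $H(\theta)$. It vanishes on $\Pi$, and it equals $C$ wherever $\sigma\le\theta\le\rho$. If $b=1$ on all of $\Pi$, then $C_0=-\beta(b-1)$. This gives $b\le1$ on $\Gamma$, so $\Gamma$ would have width one. Hence $b$ is not constant on $\Pi$, and $\Pi$ has a lattice point with $b\ge2$.

By (7), the lattice points of $\Pi$ with $b\ge2$ have $a=0$ and $\theta-c<\sigma\le\theta$. As $d>c$, no two of them have the same $b$.

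Finally, $\Pi$ has a lattice point $R$ with $b=0$. Otherwise $Z$ is not interior, so $\Pi\cong D$ has an edge on $b=1$. Its other two midpoints would then share a value $b\ge2$.

**Step 4: coordinates centred at $R$.** Write $R=(J,0,y_0)$, which defines $J$ for the rest of the proof. Represent a point by $b$ and $u=(W,Y)=(J-a+b,\ y-y_0)$. Then $\delta(u)=\theta-\sigma$, and $C_0=\Delta b-\ell(u)$ for a linear function

$$\ell=\eta Y-\chi\delta,\qquad \ell(1,0)=-\chi c=\Delta+\beta<\Delta.$$

Let $\bar Y$ be the maximum of $Y$ on $\Pi$. Validity gives, for integer $u$ and $b$,

$$0\le\delta(u)\le cb,\quad W\le J+b,\quad0\le Y\le\bar Y\quad\Longrightarrow\quad\ell(u)\le\Delta b.\tag{8}$$

Every lattice point of $\Pi$ has $\ell(u)=\Delta b$ and $0\le\delta<c$. Those with $b\ge2$ have $W=J+b$, and hence $Y>0$.

If $\ell(u)=\Delta b$ with $b\ge1$ and $0\le\delta\le c$, then $\eta Y>\Delta(b-1)\ge0$. Applied to a point of $\Pi$ with $b\ge2$, this gives $\eta>0$. Thus every such $u$ has $Y>0$. Also, $R$ is the only point of $\Pi$ with $b=0$.

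Next, $\Pi$ has at least two lattice points with $b=1$. Otherwise it is a triangle with vertex $R$, whose opposite side lies in $\{a=0\}$ and has $b>2$ in its relative interior. If $Z$ is interior, then so is $2Z-R$, contradicting (7). If $\Pi\cong D$, both midpoints next to $R$ have $b=1$ by (7), again a contradiction.

So the integer solutions of $\ell(u)=\Delta$ are $f+\mathbb Ze$, where $e$ is primitive and $\ell(e)=0$. Since $\eta>0$, we have $\delta(e)\ne0$. Choose $e$ and $f$ with $0\le\delta(f)<\delta(e)$. The lattice points of $\Pi$ with $b=1$ then have the form $f+ie$ with $i\ge0$, and one of them has $i\ge1$. In particular $\delta(f+e)<c$, so $Y(e)\ne0$.

Suppose $Y(e)<0$. Then $-e$ has positive entries. Let $f'\in f+\mathbb Ze$ have the largest $\delta\le c$, so that $\delta(f')>c/2$. A lattice point of $\Pi$ with $b\ge2$ has $u=bf'-ie$, and $\delta(u)<c$ forces $i\ge1$. Hence $\bar Y>2Y(f')$ and $J\ge2W(f')-1$. Now $2f'-(1,0)$ has $0<\delta\le c$ and $\ell>\Delta$. This contradicts (8) with $b=1$.

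Thus $Y(e)>0$, and consequently $\chi>0$.

**Step 5: the arithmetic condition.** For $Y\ge1$, let $u_Y=(\lceil dY/c\rceil,Y)$. This is the only integer vector with that $Y$ and $0\le\delta<c$. We have $W(f+e)\le J+1$ and $Y(f+e)\le\bar Y$. So (8) gives

$$\ell(u_Y)\le\Delta\quad\text{for }1\le Y\le Y(f+e).\tag{9}$$

Moreover $Y(f+e)<c$. Otherwise $J\ge d$, and $(d,c)$ contradicts (8) with $b=0$.

Assume that $(c,d)$ is tame. Since $c>1$, we can write $c=hr+1$ with $r\ge1$. Then $\delta(u_h)=1$. The vector $t=(m,1)$ has $\delta(t)=-r$ and $\ell(t)>0$.

Put $k=\delta(f)$. If $k\ge r$, then $f+t$ contradicts (9), so $k<r$. The vector $f-ku_h$ has $\delta=0$ and $|Y|<c$, so it is zero. Hence $k\ge1$, $r\ge2$ and $\ell(u_h)>0$.

Since $\ell(f+u_h)>\Delta$, condition (9) gives $Y(e)<h$. Therefore $h\ge2$ and $e=u_h-qt$ with $q\ge1$.

Take any lattice point $(u,b)$ of $\Pi$ with $b\ge2$. It has $W(u)>W(f+e)$, so $Y(u)>Y(f+e)$. Thus $f+e+t$ has $Y\le\bar Y$, $0\le\delta<c$ and $\ell>\Delta$. By (8),

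$$J\le W(f+e)+m-2.\tag{10}$$

Write $u=bf-ie$. From $0\le\delta(u)=bk-i(1+qr)$ we get $i\le bk/3<(b-1)k$. Since

$$u-f-e=\big((b-1)k-i-1\big)e+(b-1)kq\,t,$$

it follows that

$$J+b-W(f+e)\ \ge\ (b-1)kqm\ \ge\ m+b-2.$$

By (10), equality holds throughout. Hence $k=q=1$, $i=b-2$ and $(b-2)(m-1)=0$. Also $0\le\delta(u)=2-(b-2)r$.

If $b\ge3$, then $m=1$ and $r=2$. This means $d=c+2$ with $c=2h+1\ge5$, which is wild. So $b=2$ and $u=2f$. Finally, (10) and $W(e)>m$ give $W(f+2e)>J+1$.

All lattice points of $\Pi$ therefore have $u\in\{0,f,f+e,2f\}$. The lattice of its plane is $\mathbb Zf+\mathbb Ze$, so the coefficient of $e$ shows that $\Pi$ has width one. This contradiction proves that $(c,d)$ is wild. □
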